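\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\KL}{\mathrm{KL}}

\title{The exact sure screening boundary of the cumulative Kolmogorov filter, from weak to nearly perfect dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen the sure screening theorem of \citet{kim} for the cumulative Kolmogorov filter, obtaining the optimal rate under a weaker assumption. When the noise variables are asymptotically independent of the response, we find the exact exponent of the largest dimension that the filter can handle, and show that no procedure does better. The exponent comes from a sharp inequality between the filter's index and mutual information, and it equals $-\log(1-\Delta)-\Delta$ at every signal strength $\Delta\in[1/2,1)$.
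\end{abstract}

\section{Introduction}
Marginal screening \citep{fan} reduces an ultrahigh dimensional problem by ranking the covariates one at a time. Consider a real response $Y$ and covariates $\bX=(X_1,\ldots,X_p)^T$. The target is the active set
$$
S^*=\{j:\ P(Y\le y\mid\bX)\mbox{ depends on }X_j\mbox{ for some }y\},\qquad |S^*|=d\ge1.
$$
A procedure that selects $d_n$ variables from $n$ observations screens surely if it retains $S^*$ with probability tending to one.

Many model-free indices are available for this purpose. The Kolmogorov filter \citep{mz13} treats a binary response, and its fused version \citep{mz15} treats a general one by slicing. \citet{kim} proposed the cumulative Kolmogorov filter (CKF), which averages Kolmogorov--Smirnov distances over all splits of a covariate. If the population indices are separated by a gap $\Delta>4/n$, their theorem bounds the probability of failure by
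\begin{equation}\label{old}
p\{4n\exp(-n\Delta^2/128)+2\exp(-n\Delta^2/16)\},
\end{equation}
which vanishes when $\Delta\gg\{\log(pn)/n\}^{1/2}$.

We know of no later improvement of \eqref{old} for CKF. For other indices, bounds without the factor $n$ are known, for instance for projection correlation \citep{liu} and for several-sample Kolmogorov--Smirnov statistics \citep{jha}. \citet{cheng} obtain a similar bound for copula divergence, up to logarithmic factors in the exponent. These results are sufficient conditions. Limits valid for all procedures have been studied mainly in linear and sequence models \citep{ji,verzelen,gao}.

This paper determines how many variables CKF can screen. We first remove the factor $n$ from \eqref{old}, improve its exponent, and show that the relevant dimension is roughly $p/d_n$. We then give an explicit function $J$ for which the boundary of sure screening, against asymptotically independent noise, is roughly $\log(p/d_n)=nJ(\Delta)$. CKF succeeds on one side of it and every procedure fails on the other. The same boundary covers $\log p=o(n)$, $\log p\asymp n$ and, for independent noise, dimensions with $\log p\asymp n\log n$.

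\section{Cumulative Kolmogorov filter and mutual information}
Throughout, each $X_j$ has a continuous distribution function. This excludes tied covariate values, as does the proof of \citet{kim}. The law of $Y$ and the dependence among the covariates are arbitrary. The CKF index is $K_j=E\,k_j(X_j)\in[0,1]$, where
$$
k_j(x)=\sup_y|P(Y\le y\mid X_j>x)-P(Y\le y\mid X_j\le x)|.
$$
It vanishes exactly when $X_j$ and $Y$ are independent. From independent copies $(Y_i,\bX_i)$, $i=1,\ldots,n$, form $\hat k_j$ with empirical probabilities, taking $0/0=0$, and set $\hat K_j=n^{-1}\sum_i\hat k_j(X_{ij})$. CKF returns the set $\hat S(d_n)$ of the $d_n$ variables with the largest $\hat K_j$, ties being broken arbitrarily.

To describe the boundary, let $T(u)=\log\{u/(1-u)\}$ and
$$
\Lambda(\theta)=\begin{cases}\int_0^1\log\cosh\{\theta T(u)/2\}\,du,&0\le\theta\le1,\\[2pt]
\theta-\log(1+\theta),&\theta\ge1,\end{cases}
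\qquad J(\kappa)=\sup_{\theta\ge0}\{\theta\kappa-\Lambda(\theta)\}.
$$
At $\theta=1$ both branches have value $1-\log2$ and derivative $1/2$. Thus $\Lambda'$ increases strictly and continuously from $0$ to $1$, and $J$ is continuous and strictly increasing on $[0,1)$. Since $\int_0^1T^2=\pi^2/3$, we have $\Lambda''\le\Lambda''(0)=\pi^2/12$ on both branches. It follows that
\begin{equation}\label{J}
\begin{gathered}
J(\kappa)\ge6\kappa^2/\pi^2,\qquad J(\kappa)\sim6\kappa^2/\pi^2\quad(\kappa\to0),\\
J(\kappa)=-\log(1-\kappa)-\kappa\quad(1/2\le\kappa<1).
\end{gathered}
\end{equation}

For $\kappa\in(0,1)$, let $\theta$ solve $\Lambda'(\theta)=\kappa$. Define a law $Q_\kappa$ of a pair $(U,Y)$, with conditional density $f(u|y)$ on $(0,1)$, as follows.
\begin{itemize}
\item If $\kappa\le1/2$, then $Y$ is uniform on $\{0,1\}$, $f(u|1)=2z(u)$ and $f(u|0)=2\{1-z(u)\}$, where
$$z(u)=u^\theta/\{u^\theta+(1-u)^\theta\}.$$
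\item If $\kappa>1/2$, then $Y$ equals each of $0$ and $1$ with probability $1/(1+\theta)$ and is otherwise uniform on $(0,1)$. Further, $f(u|y)=(1+\theta)h_y(u)^\theta$, where
$$h_y(u)=\min\{u/y,\ (1-u)/(1-y)\},\qquad h_0(u)=1-u,\quad h_1(u)=u.$$
These are the two-sided power densities of \citet{dorp}.
\end{itemize}
The next lemma identifies $J(\kappa)$ as the least mutual information $I$ compatible with an index $\kappa$.

\begin{lemma}\label{info}
Let $X_j$ be continuously distributed.
\begin{enumerate}
\item For every joint law, $I(X_j;Y)\ge J(K_j)$.
\item If $(X_j,Y)\sim Q_\kappa$, then $X_j$ is uniform, $K_j=\kappa$ and $I(X_j;Y)=J(\kappa)$.
\end{enumerate}
\end{lemma}

The extremal response is binary up to $\kappa=1/2$ and acquires a continuous component beyond that point. For a sharp inequality of this type between two-valued variables, with a different dependence measure, see \citet{hall}.

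\section{The Sure Screening Property}
We use the following condition.

\begin{assumption}\label{ass}
There is a set $S\supseteq S^*$ of size $s\le d_n<p$ such that
$$\min_{j\in S^*}K_j-\max_{j\notin S}K_j\ge\Delta>0.$$
\end{assumption}
This is weaker than the condition of \citet{kim}, in which the minimum runs over all of $S$. The effective log-dimension is
$$L=\log\frac{p-s+1}{d_n-s+1}\le\log p.$$

\begin{theorem}\label{finite}
Under Assumption \ref{ass}, for every $n$ and every $0<t<\Delta$,
$$
P\{S^*\not\subseteq\hat S(d_n)\}\le13d\exp\{-2n(\Delta-t)^2/25\}+13\exp(L-2nt^2/25).
$$
If $K_j=0$ for all $j\notin S$ and $t\ge11/\sqrt n$, the last term may be replaced by
$$\exp\{L-nJ(t-11/\sqrt n)\}.$$
\end{theorem}

With $t=\Delta/2$ the bound is at most $13(p+1)\exp(-n\Delta^2/50)$, which is smaller than \eqref{old} whenever \eqref{old} is below one. With $t=3.7\sqrt{L/n}$ it gives sure screening when
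\begin{equation}\label{rate}
L\to\infty\quad\mbox{and}\quad\Delta\ge4\big(\sqrt{\log d}+\sqrt L\big)/\sqrt n.
\end{equation}

For the exact boundary, let $\mathcal P(\Delta,a)$ be the class of laws satisfying Assumption \ref{ass} with some set $S$ of size $s$ for which $\max_{j\notin S}K_j\le a$. The quantities $p$, $s$, $d_n$ and $\Delta\in(0,1)$ may depend on $n$.

\begin{theorem}\label{exact}
Fix $\varepsilon\in(0,1)$, and let $L\to\infty$ as $n\to\infty$.
\begin{enumerate}
\item Suppose that $\log(2s)=o\{n\min(\Delta,1-\Delta)^2\}$. Suppose also that either $a_n=0$, or $a_n\to0$ and $\limsup\Delta<1$. If $nJ(\Delta)\ge(1+\varepsilon)L$, then
$$\inf_{P\in\mathcal P(\Delta,a_n)}P\{S^*\subseteq\hat S(d_n)\}\to1.$$
\item If $nJ(\Delta)\le(1-\varepsilon)L$, then every possibly randomized procedure $\tilde S$ with $|\tilde S|\le d_n$ satisfies
$$\inf_{P\in\mathcal P(\Delta,0)}P(S^*\subseteq\tilde S)\le\frac{112}{\varepsilon^2L}+e^{-\varepsilon L/2}\to0.$$
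\end{enumerate}
\end{theorem}

The procedures in part 2 need not be marginal and may know $\Delta$ and $s$, whereas CKF uses neither. By \eqref{J}, the critical signal strength when $L=o(n)$ is
$$\Delta\sim\pi\sqrt{L/(6n)}.$$
In particular, the order of \eqref{rate} is optimal when $L=o(n)$ and $\log d=O(L)$. For fixed $\Delta\ge1/2$, $s$ and $d_n$, the critical dimension is
$$p=\Big(\frac{e^{-\Delta}}{1-\Delta}\Big)^{n+o(n)}.$$
For $1-\Delta=n^{-\gamma}$ with $0<\gamma<1/2$, fixed $s$ and $a_n=0$, the boundary is $L\sim\gamma n\log n$.

\section{An analytic study}
\subsection{A toy example}
Take independent uniform covariates and a binary response with $P(Y=1\mid\bX)=X_j$ for one unknown $j$. Then $k_j\equiv1/2$, and $(X_j,Y)$ has the law $Q_{1/2}$. Let $p=\lfloor c^n\rfloor$ with $c>1$, and fix $d_n$. The bound \eqref{old} guarantees that CKF finds $j$ if $c<e^{1/512}\approx1.002$. Theorem \ref{exact} extends this to $c<2/\sqrt e\approx1.213$. The proof of its second part shows that, for larger $c$, no procedure finds $j$ uniformly over its position.

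\subsection{Comparison to the earlier bound}
Table \ref{tab} lists the supremum of the values of $n^{-1}\log p$ covered by each result. The exact exponent is more than $77$ times that of \eqref{old} at every $\Delta$, and the ratio diverges as $\Delta\to1$.

\begin{table}[h]\centering
\begin{tabular}{lccccc}\hline
$\Delta$&small&0.5&0.7&0.9&0.99\\\hline
\citet{kim}&$0.0078\Delta^2$&0.002&0.004&0.006&0.008\\
Theorem \ref{finite}, gap only&$0.08\Delta^2$&0.020&0.039&0.065&0.078\\
Theorem \ref{exact}, $a_n\to0$&$0.608\Delta^2$&0.193&0.504&1.403&3.615\\\hline
\end{tabular}
\caption{Exponents of the admissible dimension for fixed $s$ and $d_n$, evaluated from the formulas.}\label{tab}
\end{table}

\section{Discussions}
CKF uses only ranks, yet to first order it needs no more observations than a likelihood method that knows the least favorable law. The exact boundary requires the indices outside $S$ to vanish asymptotically and $\log s$ to be of smaller order. Without these conditions Theorem \ref{finite} still applies, but we have not determined the best constant.

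\appendix
\section{Proof of Lemma \ref{info}}
Whenever a single covariate is considered, we drop $j$ and replace $X_j$ by its uniform transform $U$. Put $w(u)=1/\{u(1-u)\}$. For a measurable $\sigma:(0,1)\to\{-1,1\}$, define
$$
g_\sigma(u)=\frac12\int_0^1\sigma(v)(v-\one_{\{u\le v\}})w(v)\,dv,\qquad
c_\theta=\begin{cases}\log\cosh(\theta T/2),&\theta\le1,\\ \frac\theta2\log w-\log(1+\theta),&\theta\ge1.\end{cases}
$$
Then $g_\sigma'=\sigma w/2$ almost everywhere, $|g_\sigma|\le\frac12\log w$, $\int_0^1g_\sigma=0$ and $\int_0^1c_\theta=\Lambda(\theta)$. For $y\in[0,1]$, let $\sigma_y(v)=2\one_{\{y>v\}}-1$. The variable $h_y(U)$ is uniform when $U$ is. Comparing derivatives and means therefore gives
\begin{equation}\label{tent}
g_{\sigma_y}=\log h_y+\tfrac12\log w.
\end{equation}
We follow the usual duality argument of rate--distortion theory \citep{berger}. It rests on a consequence of Jensen's inequality: for $Q$-integrable $\phi$,
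\begin{equation}\label{jensen}
\int e^\phi\,dP\le1\quad\Longrightarrow\quad\int\phi\,dQ\le\KL(Q\|P).
\end{equation}

For part 1, note that
\begin{equation}\label{kcov}
k(v)=\tfrac12w(v)\sup_y\big|E(v-\one_{\{U\le v\}})(2\one_{\{Y>y\}}-1)\big|.
\end{equation}
Rational $y$ suffice here. Given $\delta>0$, we can thus choose a threshold and a sign, measurably in $v$, that attain $k(v)$ within $\delta$. By Fubini's theorem this gives a sign function $\sigma^Y$, depending on $Y$, with $Eg_{\sigma^Y}(U)\ge K-\delta$. By Lemma \ref{key} below, $\exp\{\theta g_{\sigma^y}(u)-c_\theta(u)\}$ has integral at most one under the product of the marginals. Hence \eqref{jensen} gives $I(U;Y)\ge\theta(K-\delta)-\Lambda(\theta)$. Let $\delta\to0$ and maximize over $\theta$.

For part 2, $U$ is clearly uniform when $\theta\le1$. When $\theta>1$, its density is
$$
u^\theta+(1-u)^\theta+(\theta-1)\Big\{u^\theta\int_u^1y^{-\theta}dy+(1-u)^\theta\int_0^u(1-y)^{-\theta}dy\Big\}=1.
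$$
In both cases $\log f(u|y)=\theta g_{\sigma_y}(u)-c_\theta(u)$ by \eqref{tent}. If $\theta\le1$, then $Eg_{\sigma_Y}(U)=\int_0^1(2z-1)T/2=\Lambda'(\theta)=\kappa$. If $\theta>1$, then $-\log h_Y(U)$ is exponential with rate $1+\theta$, so $Eg_{\sigma_Y}(U)=1-1/(1+\theta)=\kappa$. Thus $I(U;Y)=\theta\kappa-\Lambda(\theta)=J(\kappa)$. Taking $y=v$ in \eqref{kcov} gives $K\ge\kappa$, and part 1 gives $K\le\kappa$. \hfill$\square$

\begin{lemma}\label{key}
For every $\theta>0$ and every measurable sign function $\sigma$,
$$\int_0^1\exp\{\theta g_\sigma(u)-c_\theta(u)\}\,du\le1.$$
\end{lemma}

\noindent\textit{Proof of Lemma \ref{key}.}
We compare level sets with half-lines, in the spirit of one-dimensional isoperimetry \citep{bobkov}. By approximation and Fatou's lemma, we may assume that $\sigma$ has finitely many sign changes. First let $\theta\le1$, and put
$$\phi=\theta g_\sigma-c_\theta-\log2,\qquad\omega=\theta w(1-z).$$
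Then $\phi'(u)=\omega(u)$ where $\sigma=1$, and $\phi'(u)=-\omega(1-u)$ where $\sigma=-1$. The mean $\mu=\int_0^1\phi$ does not depend on $\sigma$, and $\phi=\log z$ when $\sigma\equiv1$. We claim that every finite union of intervals $B$ of total length $q$ satisfies
\begin{equation}\label{major}
\int_B\phi\le\int_{1-q}^1\log z.
\end{equation}

This is clear for $q\in\{0,1\}$. Otherwise let $D(u)=qu-|B\cap[0,u]|$. This function is piecewise linear with slopes $q$ and $q-1$, and vanishes at $0$ and $1$. Since $\phi$ has at most logarithmic growth at the endpoints, integration by parts gives
$$
\int_B\phi-q\mu=\int_0^1D\phi'\le\int_0^1\{D_+(u)\omega(u)+D_-(u)\omega(1-u)\}\,du.
$$
The zeros of $D$ cut $[0,1]$ into finitely many intervals, which we label by the sign of $D$. In view of the slopes, an interval $[a,b]$ with label $\pm$ contributes at most $\Gamma^\pm(a,b)$, where
$$
\Gamma^+(a,b)=\int_a^b\min\{q(u-a),(1-q)(b-u)\}\,\omega(u)\,du,\qquad\Gamma^-(a,b)=\Gamma^+(1-b,1-a).
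$$

We now merge adjacent intervals without decreasing the sum of these bounds. Two intervals with the same label can be merged, because the integrand only increases. To merge a pair labeled $(-,+)$, observe that
$$(b-u)\omega(u)=\theta\cdot\frac{b-u}{1-u}\cdot\frac{1-z(u)}u$$
is nonincreasing on $(0,b)$. Hence
$$
\frac{\Gamma^+(a,b)}{b-a}=\int_0^1\min\{q(1-r),(1-q)r\}\,(b-a)\,\omega\big(b-r(b-a)\big)\,dr
$$
is nonincreasing in $a$. By reflection, $\Gamma^-(a,b)/(b-a)$ is nondecreasing in $b$. For $a<x<b$ we obtain
$$
\Gamma^-(a,x)+\Gamma^+(x,b)\le\frac{x-a}{b-a}\Gamma^-(a,b)+\frac{b-x}{b-a}\Gamma^+(a,b)\le\max_\pm\Gamma^\pm(a,b),
$$
and we give the merged interval the maximizing label. The process ends with the pattern $(+)$, $(-)$ or $(+,-)$. Therefore, for some $x\in[0,1]$,
$$\int_B\phi-q\mu\le\Gamma^+(0,x)+\Gamma^-(x,1).$$

Equality holds in this display for $\sigma=\sigma_x$ and $B=B_x=[(1-q)x,(1-q)x+q]$. So it suffices to prove \eqref{major} in that case. By \eqref{tent} we then have $\phi=\theta\log h_x-\psi$, where $\psi(u)=\log\{u^\theta+(1-u)^\theta\}$. Since $B_x=\{h_x\ge1-q\}$, we have $\int_{B_x}\log h_x=\int_{1-q}^1\log u\,du$. Since $\psi$ is concave and symmetric about $1/2$, we have $\int_{B_x}\psi\ge\int_{1-q}^1\psi$. As $\log z(u)=\theta\log u-\psi(u)$, the claim follows.

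The function $\phi$ is piecewise monotone, so \eqref{major} applies to $B=\{\phi>r\}$. It gives $\int(\phi-r)_+\le\int(\log z-r)_+$ for all real $r$. The identity $e^{\lambda x}=\lambda^2\int(x-r)_+e^{\lambda r}dr$ then yields
$$\int_0^1e^{\lambda\phi}\le\int_0^1z^\lambda,\qquad\lambda>0.$$
For $\lambda=1$ the right side is $1/2$, which proves the lemma for $\theta\le1$. At $\theta=1$ we have $z(u)=u$, and the inequality reads $\int_0^1\exp\{\lambda(g_\sigma-\frac12\log w)\}\le1/(1+\lambda)$. For $\lambda>1$ this is the lemma with parameter $\lambda$. \hfill$\square$

\section{Proof of Theorem \ref{finite}}
Let $\tau=\max_{j\notin S}K_j+t$. Suppose that $\hat K_j\ge\tau$ for all $j\in S^*$, and for at most $d_n-s$ indices outside $S$. Then $\{j:\hat K_j\ge\tau\}$ contains $S^*$ and has at most $d_n$ elements, so $S^*\subseteq\hat S(d_n)$. A union bound and Markov's inequality give
\begin{equation}\label{reduce}
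P\{S^*\not\subseteq\hat S(d_n)\}\le\sum_{j\in S^*}P(K_j-\hat K_j\ge\Delta-t)+e^L\max_{j\notin S}P(\hat K_j-K_j\ge t).
\end{equation}
The two assertions now follow from the two lemmas below. \hfill$\square$

\begin{lemma}\label{conc}
For every law and every $t>0$, $P(|\hat K-K|\ge t)\le13\exp(-2nt^2/25)$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{conc}.}
Let $\xi_i\ge0$ be arbitrarily dependent variables with $P(\xi_i>x)\le2e^{-2x^2}$ for $x\ge0$. Let $\alpha_i\ge0$ and $\beta_i\in\{0,1\}$ satisfy $\sum\alpha_i\le\alpha$ and $\sum\alpha_i\beta_i\le\alpha\beta$. Then, for $x>0$,
\begin{equation}\label{sum}
P\Big\{\sum\alpha_i(\xi_i^2+\beta_i)^{1/2}\ge x\Big\}\le2\exp(1+2\beta-2x^2/\alpha^2).
\end{equation}
Indeed, put $\zeta=2\sum\alpha_i\xi_i^2/\alpha$. By Cauchy--Schwarz, the event implies $\zeta\ge2x^2/\alpha^2-2\beta$. As $\zeta$ is a convex combination of zero and the $2\xi_i^2$, we have $P(\zeta\ge y+1)\le E(\zeta-y)_+\le2e^{-y}$ for all real $y$. This proves \eqref{sum}.

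Write $U_{(\ell)}$ for the order statistics and put $e_\ell=\hat k(U_{(\ell)})-k(U_{(\ell)})$. As in \citet{kim}, decompose
\begin{equation}\label{dec}
n(\hat K-K)=\sum_{\ell=1}^ne_\ell+\sum_{i=1}^n\{k(U_i)-K\}.
\end{equation}
Fix $\ell<n$, and condition on $U_{(\ell)}=u$ and on which observations fall on either side. The $\ell-1$ responses on the left are then i.i.d.\ from the law of $Y$ given $U\le u$. The $n-\ell$ on the right are i.i.d.\ from its law given $U>u$. For each group, multiply the Kolmogorov distance between its empirical and true laws by the square root of its size. Call the results $\xi_\ell^-$ and $\xi_\ell^+$, with $\xi_1^-=0$. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \citep{massart} states that $P(\xi_\ell^\pm>x)\le2e^{-2x^2}$. Including the observation at $u$, we get
\begin{equation}\label{el}
|e_\ell|\le\frac{\sqrt{\ell-1}\,\xi_\ell^-+1}{\ell}+\frac{\xi_\ell^+}{\sqrt{n-\ell}}\le\frac{\{(\xi_\ell^-)^2+1\}^{1/2}}{\sqrt\ell}+\frac{\xi_\ell^+}{\sqrt{n-\ell}}.
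\end{equation}
Also $|e_n|\le1$. By Hoeffding's inequality, the last sum in \eqref{dec} has modulus $\sqrt n\,\xi_0$, where $\xi_0$ obeys the same tail bound. Since $\sum_{\ell<n}\ell^{-1/2}\le2\sqrt n-1$, we may apply \eqref{sum} with $\alpha=5\sqrt n$, $\beta=2/5$ and $x=nt$. Finally, $2e^{9/5}<13$. \hfill$\square$

\begin{lemma}\label{null}
If $U$ and $Y$ are independent, then $P(\hat K\ge t+11/\sqrt n)\le e^{-nJ(t)}$ for all $n$ and all $t\ge0$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{null}.}
Exponents of linear rank statistics were expressed as minimum information problems by \citet{wood}. To obtain a finite sample bound for $\hat K$, we condition on the rare event as in \citet{csiszar}, and use successive conditional laws as in \citet{dupuis}.

Fix the responses and order the sample so that $Y_1\le\cdots\le Y_n$. The $U_i$ remain i.i.d.\ uniform; let $R_i$ be their ranks. Define
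$$
M_\ell=\max_{0\le r\le n}\big|\#\{i\le r:R_i\le\ell\}-r\ell/n\big|,\qquad A=\sum_{\ell=1}^{n-1}\frac{M_\ell}{\ell(n-\ell)}.
$$
For $\ell<n$ we have $\hat k(U_{(\ell)})\le nM_\ell/\{\ell(n-\ell)\}$, with equality if the responses are distinct. Hence $\hat K\le A+1/n$, and it suffices to bound the probability of $\mathcal E=\{A\ge t+3\pi/\sqrt n\}$. Assume $P(\mathcal E)>0$, and write $P_*$ and $E_*$ for probability and expectation given $\mathcal E$.

The event $\mathcal E$ depends only on the ranks. Under $P_*$, the order statistics therefore keep their original law and remain independent of the ranks. In particular, $N(u)=\sum_i\one_{\{U_i\le u\}}$ is binomial $(n,u)$ and independent of the $M_\ell$. For $0<\ell<n$, a beta integral gives $\int_0^1P_*\{N(u)=\ell\}w(u)du=n/\{\ell(n-\ell)\}$. As $M_0=M_n=0$,
\begin{equation}\label{beta}
nt+3\pi\sqrt n\le nE_*A=\int_0^1E_*M_{N(u)}\,w(u)\,du.
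\end{equation}

Let $Q_i(u)=P_*(U_i\le u\mid U_1,\ldots,U_{i-1})$ and $W_r(u)=\sum_{i\le r}\{\one_{\{U_i\le u\}}-Q_i(u)\}$. Put $\chi_{ir}=1$ for $i\le r$ and $\chi_{ir}=-1$ otherwise. Then
\begin{align*}
M_{N(u)}&=\frac12\max_r\Big|\sum_i\chi_{ir}\{\one_{\{U_i\le u\}}-N(u)/n\}\Big|\\
&\le\frac12\max_r\Big|\sum_i\chi_{ir}\{u-Q_i(u)\}\Big|+\max_r|W_r(u)|+\frac{|W_n(u)|}2+\frac{|N(u)-nu|}2.
\end{align*}
Since $\sum_iE_*Q_i(u)=nu$, concavity gives $E_*W_n(u)^2=\sum_iE_*Q_i(u)\{1-Q_i(u)\}\le nu(1-u)$. By Doob's inequality for the martingale $W_r(u)$, the last three terms have total mean at most $3\sqrt{nu(1-u)}$. Their contribution to \eqref{beta} is at most $3\pi\sqrt n$.

In the first term, choose for each $u$ the smallest maximizing $r$ and the corresponding sign. Its integral against $w$ then equals $\sum_i\int g_{\sigma^i}dQ_i$ for some sample-dependent sign functions $\sigma^i$. Lemma \ref{key} holds for every sign function, so \eqref{jensen} applies to each realization and gives
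$$
\theta nt\le\sum_iE_*\KL(Q_i\|\mathrm{Unif})+\sum_iE_*\int c_\theta\,dQ_i.
$$
By the chain rule, the first sum is $\KL(P_*\|P)=-\log P(\mathcal E)$. The second is $E_*\sum_ic_\theta(U_i)=n\Lambda(\theta)$, because it depends only on the order statistics. Maximizing over $\theta$ finishes the proof. \hfill$\square$

\section{Proof of Theorem \ref{exact}}
For part 1, choose $\delta_n=o\{\min(\Delta,1-\Delta)\}$ such that $\log(2s)=o(n\delta_n^2)$. Take $t=\Delta-\delta_n$ in \eqref{reduce}. The first term tends to zero by Lemma \ref{conc}. Next, $11/\sqrt n\le\delta_n$ eventually, and $J(\Delta-2\delta_n)/J(\Delta)\to1$. To see the latter, pass to a subsequence on which $\Delta$ converges, and use continuity if the limit lies in $(0,1)$ and \eqref{J} otherwise. By Lemma \ref{null} if $a_n=0$, and by Lemma \ref{weak} below in the other case, the second term is at most $\exp\{L-(1-o(1))nJ(\Delta)\}\to0$. The convergence is uniform because Lemma \ref{weak} holds along every sequence of laws with $K\to0$.

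For part 2, we adapt the strong converse argument of \citet{wolf} to lists. For $j=s,\ldots,p$, define $P_j$ as follows. The response has its law under $Q_\Delta$, and the covariates are independent given $Y$. Those indexed by $S_j=\{1,\ldots,s-1,j\}$ have density $f(\cdot|Y)$, and the others are uniform. The law of $Y$ given $\bX$ involves only the variables in $S_j$. It involves all of them, since the odds of $Y=1$ against $Y=0$ are $\prod_{l\in S_j}\{X_l/(1-X_l)\}^\theta$. Thus $S^*=S_j$, and $P_j\in\mathcal P(\Delta,0)$ by Lemma \ref{info}. Define $P_0$ in the same way with $\{1,\ldots,s-1\}$ in place of $S_j$.

At most $d_n-s+1$ of the events $\{S_j\subseteq\tilde S\}$ can occur together. Hence some $j$ has $P_0(S_j\subseteq\tilde S)\le e^{-L}$. The sample log likelihood ratio of $P_j$ to $P_0$ is $\mathcal L=\sum_i\log f(X_{ij}|Y_i)$, so
\begin{equation}\label{change}
P_j(S_j\subseteq\tilde S)\le P_j\{\mathcal L>(1-\varepsilon/2)L\}+e^{-\varepsilon L/2}.
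\end{equation}
Under $P_j$, the mean of $\mathcal L$ is $nJ(\Delta)\le(1-\varepsilon)L$. If $\theta>1$, each summand has variance $\theta^2/(1+\theta)^2=\Delta^2$. If $\theta\le1$, then $|\log f|\le\theta|T|$, and concavity of $\Lambda'$ on $[0,1]$ gives $\theta\le2\Delta$. Each summand then has variance at most $4\pi^2\Delta^2/3$. In both cases \eqref{J} gives $\mathrm{Var}(\mathcal L)\le14n\Delta^2\le28nJ(\Delta)\le28L$. By Chebyshev's inequality, the first term on the right of \eqref{change} is at most $112/(\varepsilon^2L)$. \hfill$\square$

\begin{lemma}\label{weak}
Consider a sequence of laws with $K\to0$. If $t=t_n$ satisfies $\sqrt n\,t\to\infty$ and $\limsup t<1$, then
$$P(\hat K-K\ge t)\le\exp\{-(1-o(1))nJ(t)\}.$$
\end{lemma}

\noindent\textit{Proof of Lemma \ref{weak}.}
Replace $Y$ by its randomized uniform transform $V$, obtained by spreading each atom uniformly over the corresponding jump of its distribution function. This cannot decrease $\hat K$. It leaves $k$ unchanged, because $C(u,v)=P(U\le u,V\le v)$ is linear in $v$ across each jump. The function $H(u)=\sup_v|C(u,v)-uv|=k(u)/w(u)$ is $1$-Lipschitz and has integral at most $K/4$. Hence $\sup H\to0$. In particular, each cell of a fixed regular $m\times m$ grid has probability tending to $m^{-2}$. By passing to subsequences, we may assume that $t\to t_0\in[0,1)$.

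\medskip\noindent\textit{Case $t_0>0$.}
Fix $0<\delta<t_0/6$ and $m$. Move each observation independently to a uniform point of its cell, and let $\hat K'$ be the resulting statistic. The new sample has density at most $e^{o(n)}$ relative to a sample of independent uniform pairs. Thus Lemma \ref{null} holds for $\hat K'$ up to this factor.

With probability at least $1-2m\,2^nm^{-\delta^2n}$, every row and column of the grid contains at most $\delta^2n$ observations. On this event, the number of observations with $U$-rank at most $\ell$ and $V$-rank at most $r$ changes by at most $2\delta^2n$. So $\hat k(U_{(\ell)})$ changes by at most $\min\{1,2\delta^2w(\ell/n)\}$ for $\ell<n$, and it equals one for $\ell=n$. Treating the ranks with $\min(\ell,n-\ell)\le\delta n$ separately gives $|\hat K-\hat K'|\le6\delta$. Therefore
$$\limsup n^{-1}\log P(\hat K\ge t)\le\max\{-J(t_0-6\delta),\ \log2-\delta^2\log m\}.$$
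Let $m\to\infty$ and then $\delta\to0$.

\medskip\noindent\textit{Case $t_0=0$.}
Here $J(t)\sim6t^2/\pi^2$, so we may discard finitely many events of probability $O(e^{-nt^2})$. Fix $\rho\in(0,1/3)$, and put $\delta=\rho^2/50$ and $\mathcal I=\{\ell:\delta n<\ell\le(1-\delta)n\}$. Take $n$ large. Applying \eqref{sum} to \eqref{el} with $\alpha=9\sqrt{\delta n}$ and $\beta=1$, we may assume that $\sum_{\ell\notin\mathcal I}|e_\ell|\le\rho nt$. Since $\mathrm{Var}\,k(U)\le K\to0$, Bernstein's inequality lets us assume that the last sum in \eqref{dec} is at most $\rho nt$. By the DKW inequality, we may also assume that the empirical distribution functions $F_n$ of $U$ and $G_n$ of $V$ are uniformly within $t$ of the identity.

For the remaining ranks, introduce the centered process
$$Z(u,v)=\frac1n\sum_i(\one_{\{U_i\le u\}}-u)(\one_{\{V_i\le v\}}-v)-\{C(u,v)-uv\}.$$
The joint empirical distribution function $C_n$ satisfies
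$$C_n-F_nG_n=C-uv+Z-(F_n-u)(G_n-v).$$
Moreover, $\hat k(u)=w(F_n(u))\sup_v|C_n(u,v)-F_n(u)G_n(v)|$ when $0<F_n(u)<1$. Since $|U_{(\ell)}-\ell/n|\le t$ and $\sup H\to0$, we obtain, uniformly in $\ell\in\mathcal I$,
\begin{equation}\label{linear}
e_\ell\le w(\ell/n)\sup_v|Z(U_{(\ell)},v)|+o(t).
\end{equation}

Let $\Omega$ be the supremum of $|Z(u,v)-Z(u',v')|$ over $|u-u'|,|v-v'|\le2/m$. We use the following form of the inequality of \citet{bousquet}. If $\Omega$ is the absolute supremum of a separable family of averages of $n$ i.i.d.\ centered variables, bounded by $b$ and with variance at most $\nu$, then
$$P\big\{\Omega>2E\Omega+\sqrt{2\nu x/n}+4bx/(3n)\big\}\le e^{-x}.$$
Here we can take $b=4$ and $\nu=8/m$. Also $E\Omega=O(n^{-1/2})$, because $E\sup|C_n-C|=O(n^{-1/2})$ uniformly over bivariate laws \citep[Section 2.14]{vw}. Taking $x=nt^2$, we may assume that $\Omega\le5t/\sqrt m$.

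For $r=1,\ldots,m$, put $u_r=r/m$, and let $b_r$ be the sum of $n^{-1}w(\ell/n)$ over those $\ell\in\mathcal I$ with $\lceil m\ell/n\rceil=r$. Then $\sum_rb_r\le w(\delta)$. If $m$ is fixed with $5w(\delta)/\sqrt m<\rho$, then \eqref{linear} gives, for large $n$,
$$\frac1n\sum_{\ell\in\mathcal I}e_\ell\le\max\sum_r\pm b_rZ(u_r,v_r)+\rho t.$$
The maximum runs over the $(2m+2)^m$ choices of signs and of points $v_r\in\{0,1/m,\ldots,1\}$.

Each sum on the right is an average of i.i.d.\ centered variables that are bounded by $2w(\delta)$ and constant on grid cells. The cell probabilities tend to $m^{-2}$, and $0\le\min(v,v')-vv'\le1/4$. The variance of these variables is therefore at most
$$\frac14\sum_{r,r'}b_rb_{r'}\{\min(u_r,u_{r'})-u_ru_{r'}\}+o(1).$$
As $n\to\infty$ and then $m\to\infty$, this tends to
$$\frac14\iint_{[\delta,1-\delta]^2}\{\min(u,u')-uu'\}w(u)w(u')\,du\,du'\le\frac14\mathrm{Var}\,T(U)=\frac{\pi^2}{12}.$$
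For a sufficiently large fixed $m$, Bernstein's inequality now gives
$$
P(\hat K-K\ge t)\le O(e^{-nt^2})+(2m+2)^m\exp\Big\{-\frac{(1-3\rho)^2nt^2}{\pi^2/6+\rho+o(1)}\Big\}.
$$
Since $nt^2\to\infty$ and $\rho$ is arbitrary, the lemma follows. \hfill$\square$

\end{document}
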